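\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\var}{{\rm Var}}
\newcommand{\av}{{\rm Av}}
\newcommand{\dist}{{\rm dist}}
\title{Pricing Basket options in dimension-free time\\ via random sub-baskets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the time needed to price a Basket call on \(d\) log-normal assets with an arbitrary correlation matrix has to grow with \(d\). We construct an unbiased estimator of the price with constant expected running time. Its variance is bounded independently of \(d\) and of the correlations, provided that the volatilities are bounded and that the price of the put with the same strike is bounded away from zero. A root mean square error \(\epsilon\) is thus achieved in \(O(\epsilon^{-2})\) time, and we show that this is optimal. Without the condition on the put, and for a wider class of payoffs, we achieve the same accuracy in \(O(d^{3}+\epsilon^{-2}\ln^{2}d)\) time.
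\end{abstract}
Keywords: Basket option, Gaussian vectors, multilevel Monte Carlo, unbiased estimation, dimension reduction, sublinear algorithms

\section{Introduction}
Basket options, Asian options and credit portfolio tranches are often valued as the expectation of a function of a large sum whose terms are driven by correlated Gaussian variables (Glasserman 2004). For a Basket option on \(d\) log-normal assets with correlation matrix \(M\), the standard Monte Carlo method factorizes \(M\) in \(O(d^{3})\) time and then spends \(O(d^{2})\) time on each sample. It reaches a root mean square error \(\epsilon\) in \(O(d^{3}+d^{2}\epsilon^{-2})\) time. The Markov chain method of Kahal\'e (2019) avoids the factorization, but its cost for a given accuracy remains about quadratic in \(d\). The GRDR algorithm of Kahal\'e (2023), based on randomized dimension reduction and principal components analysis, takes \(O(d^{3}+d\epsilon^{-2})\) time when the eigenvalues of \(M\) decay fast enough. All these methods evaluate the \(d\) assets in every sample, and so they cannot remove the last factor of \(d\).

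Costs that do not grow with the size of the sum are known when the terms have a special structure. Bujok, Hambly and Reisinger (2015) apply the multilevel method of Giles (2008) to subsets of increasing size, and obtain an \(O(\epsilon^{-2})\) cost for conditionally independent Bernoulli variables. Giles and Haji-Ali (2019) sub-sample the positions of a large portfolio, given a risk scenario. Kahal\'e (2020) prices Asian options with \(d\) monitoring dates in \(O(d+\epsilon^{-2})\) time by using the martingale property of forward prices. In these works, \(m\) terms can be simulated in \(O(m)\) time. For a general \(M\), simulating \(m\) newly chosen assets by Cholesky factorization takes order \(m^{3}\) time, whereas the variance of the antithetic correction of Bujok, Hambly and Reisinger (2015) decays like \(m^{-3/2}\), under a bounded density assumption. With these rates and a bias of order \(1/m\), the standard multilevel bound is \(O(\epsilon^{-7/2})\).

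This paper shows that the cost \(O(\epsilon^{-2})\) can be reached with no structural assumption on \(M\). Our estimator is unbiased, and on average it reads a constant number of entries of \(M\). Apart from bounded volatilities, we only assume that the put with the same strike is not nearly worthless. The estimator draws \(m\) assets at random, and reuses them for \(m^{2}\) Gaussian samples and \(m^{2}\) random splits into sub-baskets. The payoffs of the sub-baskets are combined so that the effect of the choice of assets cancels exactly up to second order. We prove that the price is smooth enough in the composition of the basket, uniformly in \(d\), for this cancellation to give a variance \(O(m^{-10/3})\) at a cost \(O(m^{3})\). We also give a matching lower bound, and a second algorithm that needs no assumption on the put. For the Basket option, the second algorithm removes the eigenvalue condition of Kahal\'e (2023) and replaces \(d\epsilon^{-2}\) with \(\epsilon^{-2}\ln^{2}d\).

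Several ingredients come from earlier work. The randomization of the level is due to Rhee and Glynn (2015). Richardson extrapolation is combined with multilevel methods by Lemaire and Pag\`es (2017), and averaging over sub-samples to cancel a bias goes back to the jackknife (Quenouille 1956). Gaussian integration by parts is a standard way to expand expectations of non-smooth payoffs (Bally and Talay 1996). The auxiliary sampler of Subsection~\ref{sub:sampler} is a vector analogue of the generator of Wallace (1996). Dick, Kuo, Le Gia and Schwab (2015) and Dick, Goda and Murata (2021) give other ways to share the cost of matrix-vector products between samples.

In our running times, a unit cost is charged for an arithmetic operation, a comparison, an elementary function, a scalar uniform or Gaussian draw, and the reading of one input entry.

\section{Reminder on Gaussian analysis and Kac's walk}\label{se:reminder}
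Let \(U\sim N(0,I_{d})\), and let \(|\cdot|\) be the Euclidean norm on vectors and tensors. For a smooth function or vector field \(G\) on \(\mathbb{R}^{d}\), set
\[
\|G\|_{r,p}=\Bigl(\sum_{j=0}^{r}E(|\nabla^{j}G(U)|^{p})\Bigr)^{1/p}.
\]
We often omit the argument \(U\). For a vector field \(V\), let \(\delta(V)(z)=z\cdot V(z)-{\rm div}\,V(z)\). Suppose that the function \(G\) and the field \(V\) are smooth and that all their norms are finite. Then, for \(r\ge0\) and \(p\geq2\),
\begin{align}
E(\nabla G\cdot V)&=E(G\,\delta(V)),\label{eq:duality}\\
\|GV\|_{r,p}&\le c_{r,p}\|G\|_{r,2p}\|V\|_{r,2p},\label{eq:product}\\
\|\delta(V)\|_{r,p}&\le c_{r,p}\|V\|_{r+1,p},\label{eq:meyer}
\end{align}
where \(c_{r,p}\) does not depend on \(d\). Inequality \eqref{eq:product}, which also holds for scalar \(V\), follows from the Leibniz rule and the Cauchy--Schwarz inequality. Inequality \eqref{eq:meyer} is Meyer's inequality (Nualart 2006, Proposition 1.5.7).

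We use Gaussian concentration in the following form (Maurey 1991): if \(\mathcal{A}\subseteq\mathbb{R}^{d}\) is closed and \(\Pr(U\in\mathcal{A})>0\), then
\begin{equation}\label{eq:maurey}
E\bigl(\exp(\dist(U,\mathcal{A})^{2}/4)\bigr)\le1/\Pr(U\in\mathcal{A}).
\end{equation}
If \(\xi_{1},\dots,\xi_{k}\) are i.i.d.\ centered random vectors in a Euclidean space and \(p\ge2\), the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
E\Bigl(\Bigl|\frac{\xi_{1}+\dots+\xi_{k}}{k}\Bigr|^{p}\Bigr)\le c_{p}k^{-p/2}E(|\xi_{1}|^{p}).
\end{equation}
By symmetrization and the Kahane--Khintchine inequality, \(c_{p}\) does not depend on the dimension (Ledoux and Talagrand 1991).

Let \(m\ge2\). A \emph{Kac rotation} \(W\) of \(\mathbb{R}^{m}\) rotates a uniformly chosen pair of coordinates by a uniform angle. The operator \(\mathcal{K}f(x)=E(f(W^{-1}x))\) on \(L^{2}(S^{m-1})\) is an average of orthogonal projections, and its spectral gap is \((m+2)/(2m(m-1))\) (Carlen, Carvalho and Loss 2003, Maslen 2003). Hence
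\begin{equation}\label{eq:gap}
\|\mathcal{K}f\|_{L^{2}}\le\Bigl(1-\frac{1}{2m}\Bigr)\|f\|_{L^{2}}\quad\text{if \(f\) has mean zero.}
\end{equation}

Finally, we recall some facts on spherical harmonics (M\"uller 1966). Let \(P_{k}\) be the Gegenbauer polynomial of degree \(k\) associated with \(S^{m-1}\), with \(P_{k}(1)=1\). The zonal harmonics \(\zeta_{x}\) of degree \(k\), pole \(x\) and unit norm satisfy \(\langle\zeta_{x},\zeta_{y}\rangle=P_{k}(x\cdot y)\). If \(O\) is a uniformly distributed orthogonal matrix and \(f_{k}\) is the component of degree \(k\) of \(f\in L^{2}(S^{m-1})\), then
\begin{equation}\label{eq:schur}
E(f(Ox)f(Oy))=\sum_{k\ge0}\|f_{k}\|_{L^{2}}^{2}P_{k}(x\cdot y).
\end{equation}
As \(P_{1}(0)=0\) and \(P_{k+2}(0)=-P_{k}(0)(k+1)/(k+m-1)\), we have \(|P_{k}(0)|\le1/(m-1)\) for \(k\ge1\).

\section{A sub-basket algorithm for Basket options}\label{se:main}
Let \(M\) be a \(d\times d\) correlation matrix, possibly singular, and let \(X\sim N(0,M)\). Let \(w_{1},\dots,w_{d}\) be non-negative weights that sum to \(1\), let \(\sigma_{1},\dots,\sigma_{d}\in[0,\sigma]\), and let \(K>0\). Set
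\[
h_{i}(x)=\exp(\sigma_{i}x-\sigma_{i}^{2}/2),\qquad L=\sum_{i=1}^{d}w_{i}h_{i}(X_{i}),\qquad\varphi(x)=(x-K)^{+}.
\]
Here \(\sigma_{i}\) is the volatility of asset \(i\) times the square root of the maturity, and \(K\) is the discounted strike. The prices of the call and of the put are
\[
\mu=E(\varphi(L))\qquad\text{and}\qquad\nu=E((K-L)^{+}).
\]
The example in Kahal\'e (2023) corresponds to \(w_{i}=1/d\). Since \(M\) is arbitrary, this setting also contains discretely monitored average price calls in any model with jointly Gaussian log-prices. We assume that an index can be drawn from the distribution \(w\) in constant time. This is immediate for equal weights. For general weights, it requires an alias table, which is built once in \(O(d)\) time.

\subsection{Simulating a sub-basket repeatedly}\label{sub:sampler}
Lemma~\ref{le:kac} is an auxiliary result. It provides \(m^{2}\) weakly correlated samples of an \(m\)-dimensional Gaussian vector in the same order of time as one factorization.

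\begin{lemma}\label{le:kac}
Let \(M'\) be an \(m\times m\) positive semi-definite matrix and let \(n\ge1\). In \(O(m^{3}+mn)\) time, one can simulate vectors \(X^{(1)},\dots,X^{(n)}\), each with distribution \(N(0,M')\), that have the following property. If \(\omega_{1},\dots,\omega_{n}\) are i.i.d.\ and independent of these vectors, and \(f(X^{(1)},\omega_{1})\) has a finite variance \(v\), then
\[
\var\Bigl(\frac1n\sum_{t=1}^{n}f(X^{(t)},\omega_{t})\Bigr)\le\frac{9v}{n}.
\]
\end{lemma}
\begin{proof}
For \(m=1\), use independent samples. For \(m\ge2\), compute \(A'\) with \(A'A'^{T}=M'\). Draw a uniform orthogonal matrix \(O\) by orthonormalizing a Gaussian matrix, and set \(A_{0}=A'O\). This takes \(O(m^{3})\) time. For \(t\ge1\), set
\[
A_{t}=A_{t-1}W_{t},\qquad X^{(t)}=\rho_{t}A_{t}e_{J_{t}}.
\]
Here \(W_{t}\) is a Kac rotation, \(J_{t}\) is uniform on \(\{1,\dots,m\}\), and \(\rho_{t}\) is the norm of an \(N(0,I_{m})\) vector, all these variables being independent. Only two columns of the matrix change in a step, and so a step takes \(O(m)\) time. The unit vector \(u_{t}=W_{1}\cdots W_{t}e_{J_{t}}\) is independent of \(O\). Thus \(Ou_{t}\) is uniform on the sphere, and \(X^{(t)}=\rho_{t}A'Ou_{t}\sim N(0,M')\).

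We may assume that \(f(X^{(1)},\omega_{1})\) is centered. The function \(\bar f(x)=E(f(\rho_{1}A'x,\omega_{1}))\) on \(S^{m-1}\) has mean zero and squared norm at most \(v\). Let \(s<t\). By conditioning on \((O,u_{s},u_{t})\) and then using \eqref{eq:schur}, the covariance of the \(s\)-th and \(t\)-th terms is
\[
E(\bar f(Ou_{s})\bar f(Ou_{t}))=\sum_{k\ge1}\|\bar f_{k}\|_{L^{2}}^{2}E(P_{k}(u_{s}\cdot u_{t})).
\]
Fix \(k\geq1\) and let \(\bar\zeta=(\zeta_{e_{1}}+\dots+\zeta_{e_{m}})/m\). Then \(\|\bar\zeta\|_{L^{2}}^{2}=(1+(m-1)P_{k}(0))/m\le2/m\). We have \(u_{s}\cdot u_{t}=e_{J_{s}}\cdot W_{s+1}\cdots W_{t}e_{J_{t}}\) and \(E(\zeta_{Wx})=\mathcal{K}\zeta_{x}\). Hence, by \eqref{eq:gap},
\[
E(P_{k}(u_{s}\cdot u_{t}))=\langle\bar\zeta,\mathcal{K}^{t-s}\bar\zeta\rangle\le\frac2m\Bigl(1-\frac{1}{2m}\Bigr)^{t-s}.
\]
For each \(s\), the covariances with the later terms therefore sum to at most \(4v\). The variance of the sum of the \(n\) terms is at most \(n(v+8v)\).
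\end{proof}

\subsection{The algorithm description}
Let \(m=2^{l}\), with \(l\ge1\), and let \(y\in\mathbb{R}^{m}\). If \(k\) divides \(m\), cut \(y\) into \(m/k\) consecutive blocks of length \(k\), apply \(\varphi\) to the mean of each block, and denote by \(\Phi_{k}(y)\) the average of the results. Set
\[
\psi_{2}=2\Phi_{2}-\Phi_{1},\qquad\psi_{m}=2\Phi_{m}-3\Phi_{m/2}+\Phi_{m/4}\quad\text{for }m\ge4.
\]
The random sub-basket (RSB) algorithm is given in Algorithm~\ref{alg:RSB}. It does not need a bound on \(\nu\) as an input.

\begin{algorithm}[H]
\caption{The algorithm RSB}\label{alg:RSB}
\begin{algorithmic}[1]
\Function{RSB}{$M,w,\sigma_{1},\dots,\sigma_{d},K$}
\State Draw \(l\ge1\) with probability \(p_{l}=8\cdot9^{-l}\), and set \(m\gets2^{l}\)
\State Draw independent indices \(i_{1},\dots,i_{m}\) from \(w\)
\State \(M'\gets(M_{i_{j}i_{k}})_{1\le j,k\le m}\)
\State Simulate \(X^{(1)},\dots,X^{(m^{2})}\) from \(M'\) as in Lemma~\ref{le:kac}
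\For{\(t\gets1,m^{2}\)}
\State \(y^{(t)}\gets(h_{i_{1}}(X^{(t)}_{1}),\dots,h_{i_{m}}(X^{(t)}_{m}))\)
\State Reorder \(y^{(t)}\) by a new uniform random permutation
\EndFor
\State \(Z_{m}\gets m^{-2}\sum_{t=1}^{m^{2}}\psi_{m}(y^{(t)})\)
\State\Return \(Z\gets Z_{m}/p_{l}\)
\EndFunction
\end{algorithmic}
\end{algorithm}

The indices are drawn with replacement, and so the algorithm is well defined even if \(m>d\). Given \(l\), Steps 3 to 5 take \(O(m^{3})\) time, and each of the \(m^{2}\) terms of \(Z_{m}\) takes \(O(m)\) time. The expected running time is therefore of order \(\sum_{l\geq1}(8/9)^{l}\), an absolute constant.

To calculate the mean of \(Z\), let \((i_{j})\), \(j\ge1\), be i.i.d.\ indices drawn from \(w\), independently of \(X\). For a set \(S\) of \(k\) positive integers, let
\[
L_{S}=\frac1k\sum_{j\in S}h_{i_{j}}(X_{i_{j}}),\qquad\mu_{k}=E(\varphi(L_{S})).
\]
Given \(X\), the variable \(L_{S}\) is an average of \(k\) i.i.d.\ variables with mean \(L\). Hence \(E((L_{S}-L)^{2})\le e^{\sigma^{2}}/k\), and \(\mu_{k}\) converges to \(\mu\). Furthermore, \(E(Z_{2})=2\mu_{2}-\mu_{1}\) and, for \(m\ge4\),
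\[
E(Z_{m})=(2\mu_{m}-\mu_{m/2})-(2\mu_{m/2}-\mu_{m/4}).
\]
These terms telescope. Thus \(E(Z)=\mu\) whenever \(Z\) is integrable. Theorem~\ref{th:main} then follows from its variance bound, which is proved in Section~\ref{se:variance}.

\begin{theorem}\label{th:main}
Assume that \(\nu\ge\tau\), where \(\tau\in(0,1]\). Then \(E(Z)=\mu\), the expected running time of RSB is bounded by an absolute constant, and
\[
\var(Z)\le E(Z^{2})\le c\tau^{-b},
\]
where \(b\) is an absolute constant and \(c\) depends only on \(\sigma\).
\end{theorem}

\subsection{Standard Monte Carlo and GRDR versus RSB}
Fix \(\sigma\) and \(\tau\), and let \(\epsilon\in(0,1]\). An average of \(O(\epsilon^{-2})\) independent copies of \(Z\) has variance at most \(\epsilon^{2}\). It is calculated in \(O(\epsilon^{-2})\) expected time, uniformly in \(d\), \(M\) and \(K\). The table below compares the running times for equal weights and bounded volatilities. The eigenvalues of \(M\) are denoted by \(\lambda_{1}\ge\dots\ge\lambda_{d}\).
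\begin{center}
\begin{tabular}{lll}
Method&Further assumption&Time\\\hline
Standard Monte Carlo&none&\(O(d^{3}+d^{2}\epsilon^{-2})\)\\
GRDR (Kahal\'e 2023)&\(\lambda_{i}=O(i^{\gamma}\lambda_{1})\), \(\gamma<-2\)&\(O(d^{3}+d\epsilon^{-2})\)\\
Theorem~\ref{th:general}&none&\(O(d^{3}+\epsilon^{-2}\ln^{2}d)\)\\
RSB (Theorem~\ref{th:main})&\(\nu\ge\tau\)&\(O(\epsilon^{-2})\)
\end{tabular}
\end{center}
These are statements on orders of magnitude. The constants in our proofs are large, and we make no claim on the value of \(d\) from which RSB is faster in practice.

Proposition~\ref{pr:put} gives three situations in which the assumption on \(\nu\) holds.

\begin{proposition}\label{pr:put}
\begin{enumerate}
\item For every \(M\), we have \(\nu\ge K-1\).
\item If \(K\ge1\), then \(\nu\ge e^{-3\sigma^{2}}\var(L)^{3/2}/3\).
\item If \(\sigma_{i}\sigma_{j}M_{ij}\ge v>0\) for all \(i\) and \(j\), then \(\nu\) is at least the Black--Scholes price of a put with spot \(1\), discounted strike \(K\) and total variance \(v\).
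\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from Jensen's inequality, as \(E(L)=1\). If \(K\ge1\), then \(\nu\ge E(|L-1|)/2\). By H\"older's inequality, \(\var(L)^{3}\le(E(|L-1|))^{2}E((L-1)^{4})\). Since \(E((L-1)^{4})\le1+E(L^{4})\le2e^{6\sigma^{2}}\), the second claim follows. By the convexity inequality of Kahane (1985), if \(G\) is a centered Gaussian vector and \(f\) is convex and Lipschitz, then \(E(f(\sum_{i}w_{i}e^{G_{i}-\var(G_{i})/2}))\) is non-decreasing in the covariance matrix of \(G\) for the entrywise order. Comparing \((\sigma_{i}\sigma_{j}M_{ij})\) with the matrix whose entries all equal \(v\) gives the third claim.
\end{proof}

When comparing GRDR with standard Monte Carlo, Kahal\'e (2023) considers the case where the variance of the payoff is of order \(1\). As \(\var(L)\ge\var(\varphi(L))\), Theorem~\ref{th:main} then applies to every strike \(K\geq1\), whatever the eigenvalues of \(M\).

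\section{Dimension-free bounds on \(\var(Z)\)}\label{se:variance}
This section assumes that \(\nu\ge\tau\). The letter \(C\) denotes quantities of the form \(c\tau^{-b}\) that may change from line to line. Here \(b\) depends only on the indices \(r,p\) of the norms involved, and \(c\) only on these indices and on \(\sigma\). Finitely many indices are used.

Write \(X=AU\), where \(AA^{T}=M\). The rows \(a_{i}\) of \(A\) are unit vectors. The matrix \(A\) is used only in the analysis. Set \(Y_{i}(z)=h_{i}(a_{i}\cdot z)\) for \(z\in\mathbb{R}^{d}\), and call any convex combination of \(Y_{1},\dots,Y_{d}\) a \emph{basket}. Thus \(L\) is a basket and, given the indices, so is \(L_{S}\). A basket \(F\) is positive and convex, and satisfies
\begin{equation}\label{eq:basket}
E(F)=1,\qquad|\nabla^{r}F|\le\sigma^{r}F,\qquad E(F^{p})\le e^{p^{2}\sigma^{2}/2}\quad\text{for }r,p\geq1.
\end{equation}
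Set \(\|\cdot\|=\|\cdot\|_{3,64}\). This norm integrates over \(U\) only, so that \(\|L_{S}-L\|\) is a function of the indices. Given \(U\), the tensor \(\nabla^{r}(L_{S}-L)(U)\) is an average of \(|S|\) i.i.d.\ centered tensors. By \eqref{eq:MZ} and \eqref{eq:basket},
\begin{equation}\label{eq:subsample}
E(\|L_{S}-L\|^{64})\le C|S|^{-32},\qquad\text{and so}\qquad E(\|L_{S}-L\|^{8})\le C|S|^{-4}.
\end{equation}

\subsection{Smoothness of the price}
We say that a basket \(F\) is \emph{regular} if \(E((K-F)^{+})\ge\tau/2\). Every basket \(F\) with \(\|F-L\|\le\tau/2\) is regular. Lemma~\ref{le:gradient} uses a familiar combination of convexity and concentration to show that a regular basket is rarely flat near the strike.

\begin{lemma}\label{le:gradient}
If \(F\) is regular, then \(\nabla F\) does not vanish on \(\{F>K-\tau/4\}\) and, for \(p\ge1\),
\[
E(|\nabla F|^{-p}\,1\{F\ge K-\tau/8\})\le C.
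\]
\end{lemma}
\begin{proof}
Let \(\mathcal{A}=\{z:F(z)\le K-\tau/4\}\). If \(K\le3\), then
\[
\tau/2\le E((K-F)^{+})\le\tau/4+3\Pr(U\in\mathcal{A}).
\]
If \(K>3\), Markov's inequality gives \(\Pr(U\in\mathcal{A})\ge1/2\). In both cases, \(\Pr(U\in\mathcal{A})\ge\tau/12\). By convexity, for \(z\in\mathbb{R}^{d}\) and \(z'\in\mathcal{A}\),
\[
|\nabla F(z)|\,|z-z'|\ge F(z)-F(z')\ge F(z)-K+\tau/4.
\]
This proves the first claim. It also shows that \(|\nabla F(z)|^{-1}\le8\,\dist(z,\mathcal{A})/\tau\) when \(F(z)\ge K-\tau/8\). The second claim now follows from \eqref{eq:maurey}.
\end{proof}

Fix a smooth probability density \(\beta\) supported in \([-1,1]\), with \(\beta\ge1/2\) on \([-1/2,1/2]\). For \(0<\eta\le\tau/16\), set \(\varphi_{\eta}(x)=\int\varphi(x-\eta u)\beta(u)\,du\). Then
\[
|\varphi_{\eta}-\varphi|\le\eta,\qquad0\le\varphi_{\eta}'\le1,\qquad\varphi_{\eta}''(x)=\eta^{-1}\beta((x-K)/\eta).
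\]
The quantities \(C\) below do not depend on \(\eta\).

\begin{lemma}\label{le:ibp}
If \(F\) is regular, \(H\) is a linear combination of \(Y_{1},\dots,Y_{d}\), and \(1\le r\le4\), then
\begin{equation}\label{eq:derivatives}
|E(\varphi_{\eta}^{(r)}(F)H^{r})|\le C\|H\|^{r}.
\end{equation}
Furthermore, for \(x>0\),
\begin{equation}\label{eq:smallball}
\Pr(|L-K|\le x)\le Cx.
\end{equation}
\end{lemma}
\begin{proof}
By rescaling a fixed function, choose a smooth \(\chi\) that equals \(0\) on \((-\infty,K-\tau/8]\) and \(1\) on \([K-\tau/16,\infty)\), with \(|\chi^{(r)}|\le C\) for each \(r\). Set
\[
V=\chi(F)\,\frac{\nabla F}{N},\qquad\text{where }N=|\nabla F|^{2},
\]
and \(V=0\) where \(\chi(F)=0\). By Lemma~\ref{le:gradient}, \(V\) is smooth. The Leibniz rule, the Cauchy--Schwarz inequality and \eqref{eq:basket} give \(|\nabla^{r}N|\le2^{r}\sigma^{r+2}F^{2}\). The tensor \(\nabla^{r}V\) is a sum of terms whose number depends only on \(r\). Up to a numerical factor and a permutation of indices, each term is the product of a derivative of \(\chi\) at \(F\), a power of \(1/N\), and a tensor product of derivatives of \(F\) and \(N\). The norm of a tensor product is the product of the norms. Hence \(|\nabla^{r}V|\) is at most \(C\,1\{F\ge K-\tau/8\}\) times a polynomial in \(F\) and \(1/N\) that depends only on \(r\). By Lemma~\ref{le:gradient} and \eqref{eq:basket}, \(\|V\|_{r,p}\le C\) for all \(r\) and \(p\).

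Let \(G\) be a smooth function whose norms are all finite, and set \(TG=\delta(GV)\). By \eqref{eq:product} and \eqref{eq:meyer},
\[
\|TG\|_{r,p}\le C\|G\|_{r+1,2p}.
\]
For \(r\ge2\), we have \(\chi=1\) on the support of \(\varphi_{\eta}^{(r)}\), and so \(\varphi_{\eta}^{(r)}(F)=\nabla(\varphi_{\eta}^{(r-1)}(F))\cdot V\). By \eqref{eq:duality},
\[
E(\varphi_{\eta}^{(r)}(F)G)=E(\varphi_{\eta}^{(r-1)}(F)\,TG).
\]
Iterating this equality and using \(|\varphi_{\eta}'|\le1\) shows that, for \(1\le r\le4\),
\[
|E(\varphi_{\eta}^{(r)}(F)G)|\le\|T^{r-1}G\|_{0,2}\le C\|G\|_{3,16}.
\]
Taking \(G=H^{r}\) and applying \eqref{eq:product} gives \eqref{eq:derivatives}. Taking \(F=L\), \(G=1\), \(r=2\) and \(\eta=2x\) gives \eqref{eq:smallball} for \(x\le\tau/32\). For larger \(x\), \eqref{eq:smallball} holds with \(C=32/\tau\).
\end{proof}

Lemma~\ref{le:taylor} shows that, up to a fourth-order error, the smoothed price of a basket \(F\) is given by the cubic polynomial
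\[
Q_{\eta}(F)=\sum_{r=0}^{3}\frac{1}{r!}E(\varphi_{\eta}^{(r)}(L)(F-L)^{r}).
\]

\begin{lemma}\label{le:taylor}
For every basket \(F\), we have \(|E(\varphi_{\eta}(F))-Q_{\eta}(F)|\le C\|F-L\|^{4}\).
\end{lemma}
\begin{proof}
Let \(H=F-L\). If \(\|H\|\le\tau/2\), then \(L+sH\) is a regular basket for \(s\in[0,1]\). By \eqref{eq:derivatives}, the fourth derivative of \(s\mapsto E(\varphi_{\eta}(L+sH))\) is bounded by \(C\|H\|^{4}\) on this interval, and Taylor's formula gives the result. Assume now that \(\|H\|>\tau/2\). We have \(|E(\varphi_{\eta}(F)-\varphi_{\eta}(L))|\le\|H\|\). By \eqref{eq:derivatives} applied to \(L\), the quantity to be bounded is at most \(C(\|H\|+\|H\|^{2}+\|H\|^{3})\). As \(\|H\|>\tau/2\), this is at most \(C\|H\|^{4}\).
\end{proof}

\subsection{The variance due to the choice of assets}
Repeated simulation of the same \(m\) assets cannot remove the fluctuation of
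\[
D_{m}=E(Z_{m}\mid i_{1},\dots,i_{m}).
\]
The random permutations and the coefficients \((2,-3,1)\) are chosen to make this fluctuation small.

\begin{lemma}\label{le:assets}
For \(m=2^{l}\ge4\), we have \(E(D_{m}^{2})\le Cm^{-4}\).
\end{lemma}
\begin{proof}
Fix \(i_{1},\dots,i_{m}\). For a basket \(F\), let \(\Pi(F)\) be the expectation of \(\varphi(F(U))\) over \(U\). Denote by \(\av_{k}\) the average over all subsets \(S\) of \(\{1,\dots,m\}\) of size \(k\). After a uniform permutation, a block of length \(k\) is a uniform subset of size \(k\). Thus
\begin{equation}\label{eq:Dm}
D_{m}=(2\av_{m}-3\av_{m/2}+\av_{m/4})\,\Pi(L_{S}).
\end{equation}

We first evaluate the right-hand side with \(Q_{\eta}\) in place of \(\Pi\). Let \(\bar F=L_{\{1,\dots,m\}}\) and \(H_{j}=Y_{i_{j}}-\bar F\). Then \(\sum_{j}H_{j}=0\), \(\|H_{j}\|\le C\), and \(L_{S}=\bar F+|S|^{-1}\sum_{j\in S}H_{j}\). Expand the polynomial \(Q_{\eta}\) around \(\bar F\):
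\[
Q_{\eta}(\bar F+H)=Q_{\eta}(\bar F)+B_{1}(H)+B_{2}(H,H)+B_{3}(H,H,H),
\]
where \(B_{r}\) is a symmetric \(r\)-linear form. The leading form does not depend on the point of expansion, and so \(B_{3}(H,H,H)=E(\varphi_{\eta}'''(L)H^{3})/6\). By \eqref{eq:derivatives},
\[
|s_{3}|\le Cm,\qquad\text{where }s_{3}=\sum_{j=1}^{m}B_{3}(H_{j},H_{j},H_{j}).
\]
Set also \(s_{2}=\sum_{j}B_{2}(H_{j},H_{j})\). As the \(H_{j}\) sum to zero, summing over pairwise distinct \(j,j',j''\) gives
\[
\sum B_{2}(H_{j},H_{j'})=-s_{2},\qquad\sum B_{3}(H_{j},H_{j},H_{j'})=-s_{3},\qquad\sum B_{3}(H_{j},H_{j'},H_{j''})=2s_{3}.
\]
Let \(\alpha_{r}\) be the probability that a uniform subset of size \(k\) contains \(r\) given elements. Then \(\alpha_{1}-\alpha_{2}=k(m-k)/(m(m-1))\). The linear term averages to zero, and therefore
\begin{equation}\label{eq:average}
\av_{k}Q_{\eta}(L_{S})=Q_{\eta}(\bar F)+\Bigl(\frac mk-1\Bigr)\frac{s_{2}}{m(m-1)}+\frac{\alpha_{1}-3\alpha_{2}+2\alpha_{3}}{k^{3}}\,s_{3}.
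\end{equation}
For \(k=m,m/2,m/4\), the factor \(m/k-1\) equals \(0,1,3\). With the coefficients \(2,-3,1\), the first two terms of \eqref{eq:average} cancel exactly. The last term is at most \(Cm^{-2}\) in absolute value.

By Lemma~\ref{le:taylor}, \(|\Pi(L_{S})-Q_{\eta}(L_{S})|\le\eta+C\|L_{S}-L\|^{4}\). Substituting in \eqref{eq:Dm} and letting \(\eta\) go to \(0\) yields
\[
|D_{m}|\le Cm^{-2}+C(\av_{m}+\av_{m/2}+\av_{m/4})\|L_{S}-L\|^{4}.
\]
We conclude by squaring, taking expectations over the indices, and using Jensen's inequality and \eqref{eq:subsample}.
\end{proof}

\subsection{Combining the two sources of variance}
The bound on a single term in the next proof follows the antithetic argument of Bujok, Hambly and Reisinger (2015), with \eqref{eq:smallball} in place of their assumption on the distribution of the limit.

\begin{lemma}\label{le:level}
For \(m=2^{l}\ge2\), we have \(E(Z_{m}^{2})\le Cm^{-10/3}\).
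\end{lemma}
\begin{proof}
The case \(m=2\) follows from \eqref{eq:basket} and the inequality \(0\le\varphi(x)\le x\) for \(x\geq0\). Let \(m\ge4\). As the indices are i.i.d., \(y^{(1)}\) has the same distribution as \(y=(Y_{i_{1}}(U),\dots,Y_{i_{m}}(U))\). Let \(\Gamma\) be the maximum of \(|L_{S}-L|\) over the four consecutive blocks \(S\) of length \(m/4\). By \eqref{eq:subsample}, \(E(\Gamma^{8})\le Cm^{-4}\).

All block means in \(\psi_{m}(y)\) lie in \([L-\Gamma,L+\Gamma]\). Since \(\varphi\) is \(1\)-Lipschitz and \(2-3+1=0\), we have \(|\psi_{m}(y)|\le6\Gamma\). If \(|L-K|>\Gamma\), then \(\varphi\) is affine on this interval and \(\psi_{m}(y)=0\). For \(x>0\), distinguishing the cases \(\Gamma\le x\) and \(\Gamma>x\) and using \eqref{eq:smallball} gives
\[
E(\psi_{m}(y)^{2})\le36\bigl(x^{2}\Pr(|L-K|\le x)+x^{-6}E(\Gamma^{8})\bigr)\le C(x^{3}+x^{-6}m^{-4}).
\]
For \(x=m^{-4/9}\), the right-hand side is at most \(Cm^{-4/3}\).

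We now apply Lemma~\ref{le:kac} conditionally on the indices, with \(n=m^{2}\) and with the permutations as the \(\omega_{t}\). Together with Lemma~\ref{le:assets}, this gives
\[
E(Z_{m}^{2})=E(D_{m}^{2})+E(\var(Z_{m}\mid i_{1},\dots,i_{m}))\le Cm^{-4}+\frac{9}{m^{2}}E(\psi_{m}(y)^{2})\le Cm^{-10/3}.\qedhere
\]
\end{proof}

By Lemma~\ref{le:level},
\[
E(Z^{2})=\sum_{l\ge1}\frac{E(Z_{2^{l}}^{2})}{p_{l}}\le C\sum_{l\ge1}\Bigl(\frac{9}{2^{10/3}}\Bigr)^{l}.
\]
The series converges because \(9^{3}<2^{10}\). This completes the proof of Theorem~\ref{th:main}.

\section{Arbitrary strikes and Lipschitz payoffs}\label{se:general}
The bound in Theorem~\ref{th:main} deteriorates as \(\nu\) goes to \(0\). If we allow the \(O(d^{3})\) precomputation used by standard Monte Carlo and GRDR, the condition on \(\nu\) can be removed at a logarithmic cost. In this section, \(\varphi\) is any \(1\)-Lipschitz function, and the \(h_{i}\) are any measurable functions such that
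\[
\sum_{i=1}^{d}w_{i}E(h_{i}(X_{i})^{2})\le s^{2},
\]
for a known \(s>0\). We assume that these functions can be evaluated in constant time, and define \(L\) and \(\mu\) as before. This covers Basket calls with any strike, for which \(s=e^{\sigma^{2}/2}\) is valid. It also covers spread options and credit tranches in a Gaussian copula model with any correlation matrix.

\begin{theorem}\label{th:general}
For \(d\ge2\) and \(\epsilon>0\), there is an unbiased estimator of \(\mu\) with variance at most \(\epsilon^{2}\) that can be simulated in \(O(d^{3}+s^{2}\epsilon^{-2}\ln^{2}d)\) time.
\end{theorem}
\begin{proof}
Let \(d'\) be the power of \(2\) in \([2d,4d)\). Replace each term with \(w_{i}>0\) by \(n_{i}=\lceil dw_{i}\rceil\) copies of \(d'w_{i}h_{i}(X_{i})/n_{i}\). As \(\sum_{i}n_{i}\le2d\), we can add null terms to obtain a list \(y_{1},\dots,y_{d'}\). The mean of this list is \(L\), and
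\[
\frac{1}{d'}\sum_{j=1}^{d'}E(y_{j}^{2})\le\frac{d'}{d}s^{2}\le4s^{2}.
\]
Permute the list once, uniformly at random. For \(m=1,2,4,\dots,d'\), cut it into \(d'/m\) consecutive blocks of length \(m\), and let \(\bar y_{S}\) be the mean over the block \(S\). Set \(\Delta_{S}=\varphi(\bar y_{S})-\varphi(0)\) if \(m=1\). If \(m\geq2\) and \(S\) has halves \(S'\) and \(S''\), set
\[
\Delta_{S}=\varphi(\bar y_{S})-\frac{\varphi(\bar y_{S'})+\varphi(\bar y_{S''})}{2}.
\]
For every permutation, telescoping gives
\begin{equation}\label{eq:tree}
\varphi(L)=\varphi(0)+\sum_{m}\frac{m}{d'}\sum_{|S|=m}\Delta_{S}.
\end{equation}
For \(m\ge2\), we have \(|\Delta_{S}|\le|\bar y_{S'}-\bar y_{S}|\). Given \(X\) and the set of terms in \(S\), the block \(S'\) is a uniform half of \(S\). As in \eqref{eq:average}, the conditional mean of \((\bar y_{S'}-\bar y_{S})^{2}\) is \(\sum_{j\in S}(y_{j}-\bar y_{S})^{2}/(m(m-1))\). Hence \(E(\Delta_{S}^{2})\le4s^{2}/(m-1)\le8s^{2}/m\). The last bound also holds for \(m=1\).

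Given the permutation, \(\Delta_{S}\) is a function of an \(m\)-dimensional Gaussian vector. In \eqref{eq:tree}, replace each \(\Delta_{S}\) with its average over \(n\) samples generated by Lemma~\ref{le:kac}, independently for different blocks. The resulting estimator has conditional mean \(\mu\) for every permutation. With \(\ell=1+\log_{2}d'\), its variance is therefore at most
\[
\sum_{m}\frac{d'}{m}\Bigl(\frac{m}{d'}\Bigr)^{2}\,\frac9n\cdot\frac{8s^{2}}{m}=\frac{72s^{2}\ell}{nd'}.
\]
Its running time is of order \(\sum_{m}(d'/m)(m^{3}+mn)=O(d^{3}+nd'\ell)\). Taking \(n=\lceil72s^{2}\ell/(d'\epsilon^{2})\rceil\) gives the result.
\end{proof}

We do not know whether the factor \(\tau^{-b}\) in Theorem~\ref{th:main} can be removed by a different algorithm, that is, whether \(O(\epsilon^{-2})\) time suffices uniformly over all strikes and all correlation matrices.

\section{A lower bound}\label{se:lower}
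We return to the Basket call. A lower bound for integration with a black-box payoff would not apply here, because the payoff is known. Theorem~\ref{th:lower} uses instead a standard reduction from estimating the bias of a coin. It shows that the order \(\epsilon^{-2}\) cannot be improved uniformly in \(d\), even if only the readings of \(M\) are charged.

\begin{theorem}\label{th:lower}
There are positive absolute constants \(c_{0}\), \(\epsilon_{0}\) and \(\tau_{0}\) with the following property. Let \(0<\epsilon\le\epsilon_{0}\), \(d\ge\epsilon^{-2}\), \(K=1\), and \(w_{i}=1/d\) and \(\sigma_{i}=1\) for all \(i\). Suppose that a randomized algorithm estimates \(\mu\) with root mean square error at most \(\epsilon\) for every correlation matrix of rank at most \(2\) such that \(\nu\ge\tau_{0}\). Then, for one of these matrices, it reads at least \(c_{0}\epsilon^{-2}\) entries in expectation.
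\end{theorem}
\begin{proof}
Let \(Y\) and \(Y'\) be independent copies of \(h_{1}(X_{1})\), and set
\[
u(\theta)=E((\theta Y+(1-\theta)Y'-1)^{+}),\qquad0\le\theta\le1.
\]
The function \(u\) is convex, \(2\)-Lipschitz, and symmetric about \(1/2\). Its minimum is \(\tau_{0}:=u(1/2)>0\). With positive probability, \((3Y+Y')/4\) and \((Y+3Y')/4\) lie strictly on opposite sides of \(1\). Hence \(u(3/4)=(u(3/4)+u(1/4))/2>u(1/2)\). Set
\[
\kappa=4(u(3/4)-u(1/2)),\qquad\theta_{0}=3/4,\qquad\theta_{1}=\theta_{0}+8\epsilon/\kappa,\qquad\epsilon_{0}=\kappa/64.
\]
Then \(\theta_{1}\le7/8\) and, by convexity, \(u(\theta_{1})-u(\theta_{0})\ge8\epsilon\).

For \(\xi\in\{0,1\}^{d}\), let \(M_{ij}=1\{\xi_{i}=\xi_{j}\}\). This is a correlation matrix of rank at most \(2\), and \(\mu=\nu=u(\bar\xi)\ge\tau_{0}\), where \(\bar\xi\) is the mean of the \(\xi_{i}\). For \(j\in\{0,1\}\), let \(\Pr_{j}\) be the probability under which the \(\xi_{i}\) are i.i.d.\ Bernoulli variables with parameter \(\theta_{j}\). Under \(\Pr_{j}\), the root mean square of \(u(\bar\xi)-u(\theta_{j})\) is at most \(1/\sqrt d\le\epsilon\). The output \(\hat\mu\) of the algorithm is thus within \(2\epsilon\) of \(u(\theta_{j})\) in root mean square. By Chebyshev's inequality, the event \(\{\hat\mu<u(\theta_{0})+4\epsilon\}\) has probability at least \(3/4\) under \(\Pr_{0}\) and at most \(1/4\) under \(\Pr_{1}\). By Pinsker's inequality, the relative entropy of the first distribution of \(\hat\mu\) with respect to the second is at least \(1/2\).

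Let \(q\) be the expected number of entries read under \(\Pr_{0}\). Whenever an entry is read, reveal the two labels that determine it. Each newly revealed label is a Bernoulli variable independent of the past. By the chain rule and the data processing inequality, the same relative entropy is at most
\[
2q\,\frac{(\theta_{1}-\theta_{0})^{2}}{\theta_{1}(1-\theta_{1})}\le20q\Bigl(\frac{8\epsilon}{\kappa}\Bigr)^{2}.
\]
Thus \(q\ge\kappa^{2}\epsilon^{-2}/2560\), and the expected number of readings is at least as large for some \(\xi\).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bally, V. and Talay, D. (1996). The law of the Euler scheme for stochastic differential equations I, \emph{Probability Theory and Related Fields} 104.
\item Bujok, K., Hambly, B. M. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives, \emph{Methodology and Computing in Applied Probability} 17. arXiv:1211.0707.
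\item Carlen, E. A., Carvalho, M. C. and Loss, M. (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution, \emph{Acta Mathematica} 191.
\item Dick, J., Goda, T. and Murata, H. (2021). Toeplitz Monte Carlo, \emph{Statistics and Computing} 31.
\item Dick, J., Kuo, F. Y., Le Gia, Q. T. and Schwab, C. (2015). Fast QMC matrix-vector multiplication, \emph{SIAM Journal on Scientific Computing} 37. arXiv:1501.06286.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation, \emph{Operations Research} 56.
\item Giles, M. B. and Haji-Ali, A.-L. (2019). Sub-sampling and other considerations for efficient risk estimation in large portfolios. arXiv:1912.05484.
\item Glasserman, P. (2004). \emph{Monte Carlo Methods in Financial Engineering}, Springer.
\item Kahal\'e, N. (2019). Efficient simulation of high dimensional Gaussian vectors, \emph{Mathematics of Operations Research} 44. arXiv:1702.08738.
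\item Kahal\'e, N. (2020). General multilevel Monte Carlo methods for pricing discretely monitored Asian options, \emph{European Journal of Operational Research} 287. arXiv:1805.09427.
\item Kahal\'e, N. (2023). Simulating Gaussian vectors via randomized dimension reduction and PCA. arXiv:2304.07377.
\item Kahane, J.-P. (1985). Sur le chaos multiplicatif, \emph{Annales des Sciences Math\'ematiques du Qu\'ebec} 9.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}, Springer.
\item Lemaire, V. and Pag\`es, G. (2017). Multilevel Richardson--Romberg extrapolation, \emph{Bernoulli} 23. arXiv:1401.1177.
\item Maslen, D. K. (2003). The eigenvalues of Kac's master equation, \emph{Mathematische Zeitschrift} 243.
\item Maurey, B. (1991). Some deviation inequalities, \emph{Geometric and Functional Analysis} 1.
\item M\"uller, C. (1966). \emph{Spherical Harmonics}, Lecture Notes in Mathematics 17, Springer.
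\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, second edition, Springer.
\item Quenouille, M. H. (1956). Notes on bias in estimation, \emph{Biometrika} 43.
\item Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models, \emph{Operations Research} 63.
\item Wallace, C. S. (1996). Fast pseudorandom generators for normal and exponential variates, \emph{ACM Transactions on Mathematical Software} 22.
\end{list}
\end{document}
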